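# Exact Step Size Thresholds for Stochastic Gradient Descent in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nar and Sastry (2018) bounded the step sizes at which gradient descent can settle at a solution of a deep linear network, and they asked for an analog for stochastic gradient methods. The full-batch threshold has since been found by Fang, Calhoun and Bi (2026). We find the threshold for stochastic gradient descent with noiseless labels, for every depth, number of outputs, batch size and input distribution with finite moments. Call a solution stable of order $p$ if the iterates, started at distance $\varepsilon$ from it, leave any fixed neighborhood with probability $O(\varepsilon^p)$. For every even $p$, we determine the supremum of the step sizes at which some global minimum has this property. It is a maximum, over one scalar, of the thresholds of ordinary least squares problems. The main step is a matrix inequality that does not involve the data and compares every factorization of the target with a member of a one-parameter family. For Gaussian inputs, one output and batch size one, we also show that exceeding the threshold for $p=2$ by an absolute factor makes convergence to a global minimum an event of probability zero.

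## 1 Introduction

Stochastic gradient descent (SGD) with step size $\delta>0$ is the random dynamical system
$$\theta[k+1]=\theta[k]-\delta\nabla f_k(\theta[k]),\tag{1}$$
where the batch losses $f_0,f_1,\dots$ are independent and identically distributed. A point $\hat\theta$ is an *equilibrium* if $\nabla f_0(\hat\theta)=0$ almost surely. A run of unfavorable batches can carry the state away from an equilibrium, so we measure stability by the probability of that event. For $p>0$, an equilibrium is *stable of order $p$* if, for every $r>0$,
$$\mathbb P\Big(\sup_k\|\theta[k]-\hat\theta\|>r\Big)=O\big(\|\theta[0]-\hat\theta\|^p\big)\qquad\text{as }\theta[0]\to\hat\theta.\tag{2}$$
This definition concerns the nonlinear system itself. For full-batch gradient descent the probability is 0 or 1, and (2) is Lyapunov stability for every $p$. Two examples show what changes with random batches.

**Example 1. Dependence of stability on the order:** Let $f_k(w)=h_kw^2/2$, where $h_k=1/2$ with probability $4/5$ and $h_k=3$ otherwise, and let $\delta=1$. Gradient descent on the mean loss reaches the origin in one step. Under SGD, $\log_2|w[k]|$ is a simple random walk that moves up with probability $1/5$. Hence $|w[k]|$ reaches $2^j|w[0]|$ with probability $4^{-j}$, and the origin is stable of order 2 but of no higher order.

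**Example 2. Dependence of the best solution on the batch size:** Let $x$ be uniform on $\{-1,1\}^n$, and let its first coordinate be estimated by a linear network with $L$ layers, width one and squared error loss. For each $s>0$, the weights $W_1=s^{-(L-1)/2}e_1^\top$ and $W_2=\dots=W_L=\sqrt s$ form a global minimum. The largest Hessian eigenvalues of the mean loss and of a single-sample loss are, respectively,
$$s^{L-1}+(L-1)/s\qquad\text{and}\qquad ns^{L-1}+(L-1)/s.$$
The flattest of these minima is $s=1$. It tolerates step sizes up to $2/L$ with full batches, but only up to $2/(n+L-1)$ with single samples. The minimum with $s=n^{-1/L}$ tolerates single-sample step sizes up to $2/(Ln^{1/L})$.

The examples indicate that:

1. the threshold of SGD depends on how rare escape is required to be,
2. it is not determined by the Hessian of the mean loss,
3. the flattest minimum can be worse than other minima by an arbitrarily large factor.

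### 1.1 Our contributions

We obtain the following results for deep linear networks.

1. We attach to every solution a scalar $s$, computed from its weights alone. We show that the solution is no more stable than a least squares problem whose inputs are rescaled by an explicit matrix $P_s^{1/2}$. The same $s$ works for every input distribution, batch size and even order (Theorem 1).
2. We show that the resulting bound is sharp. This gives the exact step size threshold over all global minima, together with linear convergence below it (Theorem 2).
3. We evaluate the threshold for normalized data and for Gaussian inputs (Corollary 2).
4. For Gaussian inputs and single samples, we show that the thresholds of all orders $0<p\le2$ agree up to a factor that depends only on the number of outputs. With one output, so does the threshold for convergence with positive probability (Theorem 3).

### 1.2 Related work

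For whitened inputs, Nar and Sastry (2018, Theorem 1 and Corollary 1) used Lyapunov stability to bound the step size at each factorization of a target $R$. They deduced the uniform bound $\delta\le 2/(L\|R\|^{2(L-1)/L})$ and left stochastic methods as an open problem. Mulayoff and Michaeli (2020) showed that this bound is sharp and conjectured its form for a general input covariance. Marion and Chizat (2024) gave two-sided estimates for one output. Kamber and Parhi (2026) computed the largest Hessian eigenvalue at every minimum for whitened inputs.

The closest work is that of Fang et al. (2026), who proved the conjecture and determined the full-batch threshold for every covariance. The matrices $P_s$ and, up to padding, the minima (7) used below appear in their Theorem 1. For SGD, they observe that the full-batch threshold remains an upper bound for mean-square stability. Xu et al. (2026) describe the minima of least Hessian trace.

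The stability of linearized SGD at a *given* minimum was studied by Wu et al. (2018). Ma and Ying (2021) gave the tensor-power criterion for moments that we use, and Mulayoff and Michaeli (2024) gave the exact mean-square threshold. The trace argument in our Corollary 1 follows Défossez and Bach (2015) and Wu and Su (2023). The mean-square threshold of Gaussian least squares is classical (Feuer & Weinstein, 1985); see Wang et al. (2026) for mini-batches.

Chemnitz and Engel (2025) relate the possible limits of nonlinear SGD to a Lyapunov exponent, under regularity assumptions on the minimum. The use of moments of the linearization to control a nonlinear random system goes back at least to Baxendale and Stroock (1988). Selecting long matrix products that preserve a cone, as in our Lemma 3, is also a known device (Feng & Shmerkin, 2014).

Our results go beyond these works in three respects.

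1. The threshold of Fang et al. is the case of our formula in which the batches are not random. Their upper bound for SGD can exceed the true threshold by a factor equal to the input dimension (Remark 3).
2. The existing criteria for SGD test one minimum at a time. We optimize over all factorizations of the target.
3. The full-batch results compare one eigenvalue, which does not suffice for SGD. We prove a comparison of matrices that holds for every batch simultaneously.

## 2 Upper bounds on the step size of SGD for deep linear networks

Let $L\ge2$ and $\theta=(W_1,\dots,W_L)\in\mathbb R^D$, where $W_j\in\mathbb R^{n_j\times n_{j-1}}$. Write $n=n_0$ and $m=n_L$. Put $W_{>j}=W_L\cdots W_{j+1}$ and $W_{<j}=W_{j-1}\cdots W_1$, with empty products equal to $I$. The norm $\|\cdot\|$ is Euclidean for vectors, including $\theta$, and spectral for matrices.

Given a target $R\in\mathbb R^{m\times n}$, the batch loss is
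$$f_k(\theta)=\tfrac12\operatorname{tr}(E\,\Sigma_kE^\top),\qquad E=W_L\cdots W_1-R.\tag{3}$$
The $\Sigma_k$ are i.i.d. positive semidefinite matrices with all moments finite and mean $\Sigma$. A batch $x_1,\dots,x_b$ with labels $Rx_i$ corresponds to $\Sigma_k=\frac1b\sum_ix_ix_i^\top$. The samples within a batch may be drawn with or without replacement, and they may be weighted. Gradient descent is the case $\Sigma_k=\Sigma$.

We assume $\Sigma\succ0$. This loses no generality: the restriction of $W_1$ to $\ker\Sigma$ never moves and does not affect the other weights, so the input space can be replaced by the range of $\Sigma$.

For $P\succ0$ and an even integer $p\ge2$, define
$$\delta_p(P)=\sup\Big\{\delta\ge0:\ \big\|\mathbb E\,(I-\delta P^{1/2}\Sigma_0P^{1/2})^{\otimes p}\big\|\le1\Big\}.\tag{4}$$
By Lemma 2 in the appendix, this is the largest step size at which SGD on ordinary least squares with inputs $P^{1/2}x$ has bounded $p$-th moments. For $s>0$ and $M\in\mathbb R^{m\times n}$, let
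$$P_s(M)=s^{L-1}I+\frac{L-1}{s}\,M^\top M.\tag{5}$$

**Theorem 1.** *Let $\hat\theta$ be a point with $\hat R=\hat W_L\cdots\hat W_1\neq0$. There is an $s>0$, depending only on $\hat\theta$, with the following property. For every target, every law of $\Sigma_0$ and every even $p\ge2$, the point $\hat\theta$ is an equilibrium that is stable of order $p$ only if*
$$\delta\le\delta_p\big(P_s(\hat R)\big).$$

There is no assumption on the widths, and $\hat\theta$ need not be a global minimum. For $\Sigma_k=I$, the bound is $2/(s^{L-1}+(L-1)\|\hat R\|^2/s)$. Its maximum over $s$ is the uniform bound of Nar and Sastry.

**Remark 1.** When $L=2$ or $m=1$, Fang et al. (2026, Corollary 10(iii)) obtain the full-batch version of this comparison at global minima, with $s^{L-1}=\|\hat W_{>1}\|^2$. They show by example that it fails for three layers and two outputs. We choose $s$ differently, from the output direction that maximizes the product of the gains of all the partial products $\hat W_{>j}$.

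To state an explicit consequence, put
$$\Lambda(M)=\min_{s>0}\operatorname{tr}\big(P_s(M)\Sigma\big)=L\,(\operatorname{tr}\Sigma)^{1/L}\,\big(\operatorname{tr}M\Sigma M^\top\big)^{(L-1)/L}\tag{6}$$
for $M\ne0$. The second equality follows from the AM–GM inequality.

**Corollary 1.** *Suppose that $\operatorname{rank}\Sigma_0\le b$ almost surely, as for batches of size $b$. An equilibrium with product $\hat R\ne0$ is stable of order 2 only if $\delta\le2b/\Lambda(\hat R)$. For $\Sigma=I$, this means*
$$\|\hat R\|_F\le\Big(\frac{2b}{L\,\delta\,n^{1/L}}\Big)^{L/(2L-2)}.$$

**Remark 2.** With full batches, the step size limits the largest singular value of the estimate. With small batches it limits the Frobenius norm, and the limit tightens as the input dimension grows.

## 3 Scaled isometries allow the largest step size for every sampling scheme

From now on, assume that $R\neq0$ and that $d=\min(n_1,\dots,n_L)\ge\operatorname{rank}R$. The global minima are then the factorizations of $R$, and all of them are equilibria.

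Choose matrices $U_j\in\mathbb R^{n_j\times d}$ with orthonormal columns, such that the range of $U_L$ contains that of $R$. For $s>0$, let $\theta_s$ be the global minimum
$$W_1=s^{-(L-1)/2}\,U_1U_L^\top R,\qquad W_j=\sqrt s\,U_jU_{j-1}^\top\quad(2\le j\le L).\tag{7}$$

**Theorem 2.** *Let $p\ge2$ be even, and put*
$$\delta_p^*=\max_{s>0}\ \delta_p\Big(s^{L-1}I+\frac{L-1}{s}R^\top R\Big).$$

*(i) If $\delta>\delta_p^*$, then no global minimum is stable of order $p$.*

*(ii) If $\delta<\delta_p(P_s(R))$, then $\theta_s$ is stable of order $p$. Moreover, for each $r>0$, with probability $1-O(\|\theta[0]-\theta_s\|^p)$ the iterates stay within distance $r$ of $\theta_s$ and converge at a linear rate to a global minimum.*

*Hence $\delta_p^*$ is the supremum of the step sizes at which some global minimum is stable of order $p$.*

In particular, widening the hidden layers beyond $\operatorname{rank}R$ does not increase the threshold.

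**Corollary 2.** *The threshold has the following values.*

*(a) For full batches, $\delta_p^*=2/\min_s\lambda_{\max}(P_s(R)\Sigma)$ for every even $p$. This is the value found by Fang et al. (2026).*

*(b) For batch size one, if $\|x\|=r_x$ and $\|Rx\|=r_y$ almost surely, then for every even $p$,*
$$\delta_p^*=\frac{2}{L\,r_x^{2/L}\,r_y^{2(L-1)/L}}.$$

*(c) For batches of $b$ independent $\mathcal N(0,\Sigma)$ inputs, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P_s(R)\Sigma$. Then $\delta_2^*$ is the maximum over $s$ of the smallest positive root $\delta$ of*
$$\sum_{i=1}^n\frac{\delta\lambda_i}{2b-(b+1)\delta\lambda_i}=1.\tag{8}$$
*If $b=1$, then $2/(3\Lambda(R))\le\delta_2^*\le2/\Lambda(R)$. If $\Sigma=I$, then $\bar\delta\le\delta_2^*\le2\bar\delta$ for every $b$, where*
$$\bar\delta=\frac{2b}{L\,(n+b+1)^{1/L}\,\big(\|R\|_F^2+(b+1)\|R\|^2\big)^{(L-1)/L}}.$$

**Remark 3.** By (b), the value $2/(Ln^{1/L})$ in Example 2 is optimal over all minima of networks of any width. It *increases* with depth while $L<\log n$, whereas the full-batch threshold $2/L$ decreases. For the same inputs and $R=I$, the single-sample threshold is $2/(Ln)$, and the full-batch threshold is still $2/L$.

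## 4 Effect of step size on convergence for Gaussian inputs

A minimum that is not stable of order 2 may still attract most trajectories. In Example 1, SGD converges almost surely at step sizes slightly above the order-2 threshold. For Gaussian inputs we can limit the size of this gap.

**Theorem 3.** *Let $\Sigma_k=x_kx_k^\top$ with $x_k\sim\mathcal N(0,\Sigma)$. There is a constant $\kappa_m$, depending only on the number of outputs, such that the following hold whenever $\delta>\kappa_m/\Lambda(R)$.*

*(i) At every global minimum, the linearized dynamics has a positive top Lyapunov exponent, and the minimum is not stable of any order $p>0$.*

*(ii) If $m=1$ and $\theta[0]$ is not a global minimum, then the iterates converge to a global minimum with probability zero.*

**Remark 4.** For one output, consider the supremum of the step sizes at which SGD converges to a global minimum with positive probability, from a set of initial points of positive measure. By Theorem 2, Corollary 2(c) and Theorem 3, it lies between $2/(3\Lambda(R))$ and $\kappa_1/\Lambda(R)$. The ratio of these bounds is independent of the depth, the widths, the input dimension, the covariance and the target.

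## 5 Discussion

The same one-parameter family of minima is optimal for every input distribution, batch size and even order of stability. Only the best value of the parameter changes. This gives a sharp answer, for deep linear networks with noiseless labels, to the question of Nar and Sastry about stochastic gradient methods.

Several questions remain open. Theorem 2 does not decide the endpoint $\delta=\delta_p^*$, and its convergence guarantee is local. The comparison in Lemma 2 uses tensor powers, so the exact thresholds are limited to even orders. The threshold for convergence with positive probability is located only up to a constant, and only in the setting of Remark 4. We do not know whether $\kappa_m$ can be taken independent of $m$. Label noise and adaptive step sizes are not treated.

# Appendix

## A Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $M=W_L\cdots W_1\ne0$. There are a unit vector $u$, vectors $y_1,\dots,y_L$ with $W_{>j}y_j=u$, and a number $s>0$ such that*
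$$K:=\sum_{j=1}^L\frac{W_{<j}^\top W_{<j}}{\|y_j\|^2}\ \succeq\ P_s(M).$$

*Proof.* Let $w$ be a unit vector in the range of $M$. It lies in the range of every $W_{>j}$, so the pseudoinverse gives the least-norm solution $W_{>j}^+w$ of $W_{>j}y=w$. Put
$$a_j(w)=\|W_{>j}^+w\|^{-2},\qquad a(w)=\prod_{j=1}^La_j(w).$$
These functions are positive and continuous on the unit sphere of the range of $M$, and $a_L=1$. Let $u$ maximize $a$ on this sphere. Put $y_j=W_{>j}^+u$ and $s=a_1(u)^{1/(L-1)}$.

The term $j=1$ of $K$ equals $s^{L-1}I$. It remains to prove, for every $v$, that
$$\sum_{j=2}^La_j(u)\,\|W_{<j}v\|^2\ge\frac{L-1}{s}\|Mv\|^2 .$$
This is clear if $Mv=0$. Otherwise, scale $v$ so that $w=Mv$ is a unit vector. Since $W_{>j-1}(W_{<j}v)=w$, we have $\|W_{<j}v\|^2\ge1/a_{j-1}(w)$. By the AM–GM inequality and the choice of $u$,
$$\sum_{j=2}^L\frac{a_j(u)}{a_{j-1}(w)}\ge(L-1)\Big(\frac{a(u)}{a_1(u)\,a(w)}\Big)^{1/(L-1)}\ge\frac{L-1}{s}.\qquad\square$$

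For a random symmetric matrix $H$ with all moments finite, write $\mu_j(H)=\|\mathbb E(I-H)^{\otimes j}\|$.

**Lemma 2.** *Let $H$ be such a matrix, of size $D\times D$, and let $p\ge2$ be even. Let $\Phi_k$ be a product of $k$ independent copies of $T=I-H$.*

*(a) For every integer $j\ge1$, $\mathbb E\|\Phi_k\|^j\ge\mu_j(H)^k$. Also, $\mathbb E\|\Phi_k\|^p\le D^{2p}\mu_p(H)^k$.*

*(b) If $\mu_p(H)\le1$, then $\mu_j(H)\le1$ for all $j\le p$. Moreover, $\mu_p(C^\top HC)\le1$ for every deterministic, possibly rectangular, matrix $C$ with $\|C\|\le1$.*

*(c) If $\mu_p(H)\le1$ and $\mathbb EH\succ0$, then $\mu_p(tH)<1$ for $0<t<1$.*

*Proof.* (a) By independence, $\mathbb E\Phi_k^{\otimes j}=(\mathbb ET^{\otimes j})^k$. This is a power of a symmetric matrix, so its norm is $\mu_j(H)^k$. Jensen's inequality gives the lower bound. Each $\mathbb E(\Phi_k)_{ab}^p$ is an entry of $\mathbb E\Phi_k^{\otimes p}$ and is therefore at most $\mu_p(H)^k$. Since $p$ is even and $\|\Phi_k\|\le\sum_{a,b}|(\Phi_k)_{ab}|$, Minkowski's inequality gives the upper bound.

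(b) By (a) and Hölder's inequality, $\mu_j(H)^k\le D^{2j}$ for all $k$, so $\mu_j(H)\le1$. Next, put
$$V=\begin{pmatrix}C\\(I-C^\top C)^{1/2}\end{pmatrix},\qquad\text{so that}\qquad V^\top V=I,\quad V^\top(T\oplus I)V=I-C^\top HC.\tag{9}$$
It follows that $\mu_p(C^\top HC)\le\|\mathbb E(T\oplus I)^{\otimes p}\|$. The last matrix is a direct sum of $2^p$ blocks. Up to a permutation of tensor factors, each block is $\mathbb ET^{\otimes j}\otimes I$ for some $0\le j\le p$, and so has norm at most 1.

(c) Expanding $I-tH=(1-t)I+tT$ gives
$$\mathbb E(I-tH)^{\otimes p}=\sum_{S\subseteq\{1,\dots,p\}}t^{|S|}(1-t)^{p-|S|}\,\mathbb ET^{(S)},$$
where $T^{(S)}$ has $T$ in the tensor positions in $S$ and $I$ elsewhere. By (b), this is a convex combination of matrices of norm at most 1. The terms $S=\emptyset$ and $S=\{1\}$ have total weight $(1-t)^{p-1}$, and their sum is $(1-t)^{p-1}(I-t\,\mathbb EH)\otimes I$. Since $\mu_1(H)\le1$, we have $0\prec\mathbb EH\preceq2I$, and hence $\|I-t\,\mathbb EH\|<1$. $\square$

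We record the properties of (4) that follow. By (b) and continuity in $\delta$, the set in (4) is the interval $[0,\delta_p(P)]$, and $\delta_p(P)\le2/\lambda_{\max}(P\Sigma)$. A first-order expansion in $\delta$ shows that $\delta_p(P)>0$.

Taking $C=P^{-1/2}P'^{1/2}$ in (b) gives $\delta_p(P')\ge\delta_p(P)$ whenever $0\prec P'\preceq P$. Together with $\delta_p(tP)=\delta_p(P)/t$, this shows that $\delta_p$ is continuous. For $R\neq0$, we have $\delta_p(P_s(R))\to0$ as $s\to0$ or $s\to\infty$, so the maximum in Theorem 2 is attained.

The next lemma passes from the linearization to the nonlinear system.

**Lemma 3.** *Let $\hat\theta$ be an equilibrium, $T_k=I-\delta\nabla^2f_k(\hat\theta)$ and $\Phi_\ell=T_{\ell-1}\cdots T_0$. Let $p>0$ be real. If there is a $\mu>1$ with $\mathbb E\|\Phi_\ell\|^p\ge\mu^\ell$ for all $\ell$, then $\hat\theta$ is not stable of order $p$.*

*Proof.* Put $g=1/(10D)$ and $\eta=g/8$.

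*Step 1: a sufficiently likely expanding block.* Choose $\beta>1$ with $\mathbb E\|T_0\|^{2p}\le\beta^p$. The event $\|\Phi_\ell\|>\beta^\ell$ contributes at most $\beta^{-p\ell}\,\mathbb E\|\Phi_\ell\|^{2p}\le1$ to $\mathbb E\|\Phi_\ell\|^p$. The event $\|\Phi_\ell\|<1$ also contributes at most 1.

Cover the compact set $\{1\le\|X\|\le\beta\}$ by finitely many balls $\mathcal B(M)=\{X:\|X-M\|\le\eta\|M\|\}$, say $c$ of them. By rescaling, $c\ell$ such balls cover $\{1\le\|X\|\le\beta^\ell\}$. One of these balls, with $a=\|M\|$ and $q_0=\mathbb P(\Phi_\ell\in\mathcal B(M))$, therefore satisfies
$$q_0(2a)^p\ge\frac{\mu^\ell-2}{c\ell}.$$
Fix $\ell$ so large that $q=q_0^2/2$ and $\alpha=a^2/2$ satisfy $q\alpha^p>1$. In particular, $\alpha>1$.

Write $\Phi_{2\ell}=\Phi'\Phi_\ell$. Since the $T_k$ are i.i.d. and symmetric, $\Phi'^\top$ is an independent copy of $\Phi_\ell$. With probability $q_0^2$, both lie in $\mathcal B(M)$. In that case $\|\Phi_{2\ell}-a^2S\|\le3\eta a^2$, where $S=M^\top M/a^2$.

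Let $F$ be the random map that sends $\theta[0]-\hat\theta$ to $\theta[2\ell]-\hat\theta$. Almost surely it is a polynomial with $F(0)=0$ and derivative $\Phi_{2\ell}$ at 0. Hence, for a small enough deterministic $r>0$, with probability at least $1-q$ we have $\|F(v)-\Phi_{2\ell}v\|\le\eta a^2\|v\|$ for all $\|v\|\le r$. Combining the two events, with probability at least $q$,
$$\|F(v)-a^2Sv\|\le\tfrac12ga^2\|v\|\qquad\text{for all }\|v\|\le r.\tag{10}$$
Call a block of $2\ell$ steps *good* if its map satisfies (10).

*Step 2: consecutive good blocks force escape.* Since $2gD<1/4$, some $t\in[1/2,3/4]$ has distance at least $g$ from every eigenvalue of $S$. Split $v=v_++v_-$ along the eigenspaces with eigenvalues above and below $t$, and put $\psi(v)=\|v_+\|-\|v_-\|$. The function $\psi$ is 2-Lipschitz. Since $S\succeq0$,
$$\psi(Sv)\ge(t+g)\|v_+\|-(t-g)\|v_-\|\ge t\psi(v)+g\|v\|.$$
By (10), a good block gives $\psi(F(v))\ge a^2t\,\psi(v)\ge\alpha\psi(v)$ whenever $\|v\|\le r$ and $\psi(v)\ge0$.

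Let $\theta[0]-\hat\theta$ be an eigenvector of $S$ with eigenvalue 1 and length $\varepsilon_j=2r\alpha^{-j}$. If the first $j$ blocks are good, the state leaves the ball of radius $r$, since otherwise $\psi$ would reach $2r$ inside that ball. This event has probability at least $q^j$. As $j\to\infty$, we have $\varepsilon_j\to0$ and $q^j/\varepsilon_j^p=(q\alpha^p)^j/(2r)^p\to\infty$. So (2) fails. $\square$

**Proof of Theorem 1.** All weights in this proof are those of $\hat\theta$. Take $u$, $y_j$, $s$ and $K$ from Lemma 1, and put $P=P_s(\hat R)$. Define a linear map $G:\mathbb R^n\to\mathbb R^D$ by
$$(Gv)_j=\|y_j\|^{-2}\,y_j\,(W_{<j}v)^\top,\qquad j=1,\dots,L.$$
Let $J\Delta=\sum_jW_{>j}\Delta_jW_{<j}$ be the derivative of the product of the weights. Substitution gives
$$G^\top G=K,\qquad JGv=u(Kv)^\top.$$

Suppose that $\hat\theta$ is an equilibrium, and put $\hat E=\hat R-R$. The Hessian $H_k=\nabla^2f_k(\hat\theta)$ has the quadratic form
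$$\langle\Delta,H_k\Delta\rangle=\operatorname{tr}\big((J\Delta)\Sigma_k(J\Delta)^\top\big)+2\sum_{i<j}\big\langle\hat E\Sigma_k,\ W_{>j}\Delta_jW_{j-1}\cdots W_{i+1}\Delta_iW_{<i}\big\rangle.$$
The gradient with respect to $W_1$ is $W_{>1}^\top\hat E\Sigma_k$, and it vanishes almost surely. Since $u=W_{>1}y_1$, we get $u^\top\hat E\Sigma_k=0$. For $\Delta=Gv$, every column of $W_{>j}\Delta_j$ is a multiple of $u$, so the sum over $i<j$ vanishes. Therefore $G^\top H_kG=K\Sigma_kK$.

Put $C=GK^{-1}P^{1/2}$. Since $K\succeq P\succ0$,
$$C^\top C=P^{1/2}K^{-1}P^{1/2}\preceq I,\qquad C^\top H_kC=P^{1/2}\Sigma_kP^{1/2}\quad\text{almost surely}.\tag{11}$$
If $\hat\theta$ is stable of order $p$, then $\mu_p(\delta H_0)\le1$ by Lemma 2(a) and Lemma 3. Lemma 2(b) and (11) give $\mu_p(\delta P^{1/2}\Sigma_0P^{1/2})\le1$, that is, $\delta\le\delta_p(P)$. $\blacksquare$

**Proof of Corollary 1.** Let $H=\delta P^{1/2}\Sigma_0P^{1/2}$ with $P\succ0$, and suppose that $\mu_2(H)\le1$. Evaluating the quadratic form of $\mathbb E(I-H)^{\otimes2}$ at $\sum_ie_i\otimes e_i$ gives $\mathbb E\operatorname{tr}(I-H)^2\le n$. Since $H$ has rank at most $b$,
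$$2\,\mathbb E\operatorname{tr}H\ge\mathbb E\operatorname{tr}H^2\ge\tfrac1b\,\mathbb E(\operatorname{tr}H)^2\ge\tfrac1b\,(\mathbb E\operatorname{tr}H)^2.$$
Thus
$$\delta_2(P)\le\frac{2b}{\operatorname{tr}(P\Sigma)}.\tag{12}$$
The claim follows from Theorem 1 and (6). $\blacksquare$

## B Proof of Theorem 2 and Corollary 2

The update of layer $j$ is $W_j[k+1]-W_j[k]=-\delta W_{>j}[k]^\top E[k]\Sigma_kW_{<j}[k]^\top$. Telescoping the product gives the exact recursion
$$E[k+1]=E[k]-\delta\sum_{j=1}^LW_{>j}[k+1]\,W_{>j}[k]^\top\,E[k]\,\Sigma_k\,W_{<j}[k]^\top W_{<j}[k].\tag{13}$$
We write this as $E[k+1]=\mathcal T(\theta[k],\Sigma_k)E[k]$. Here $\mathcal T$ is a linear operator on $m\times n$ matrices, and its entries are polynomials in its two arguments. For a random matrix $X$, put $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$.

**Proof of Theorem 2.** Part (i) is Theorem 1 with $\hat R=R$. For part (ii), put $P=P_s(R)$ and $\Pi=U_LU_L^\top$. Let $Q$ be the orthogonal projection onto the row space of $R$, and let
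$$\mathcal E=\{X\in\mathbb R^{m\times n}:(I-\Pi)X(I-Q)=0\}.$$

*Step 1: the linearized error contracts on $\mathcal E$.* At $\theta_s$, we have $W_{>j}W_{>j}^\top=s^{L-j}\Pi$ for $j<L$, and $W_{<j}^\top W_{<j}=s^{j-1-L}R^\top R$ for $j>1$. Hence
$$\mathcal T(\theta_s,\Sigma_k)X=X-\delta\,\Pi X\Sigma_kP-\delta s^{-1}(I-\Pi)X\Sigma_kR^\top R.$$
Use an orthonormal basis of $\mathbb R^m$ that diagonalizes $\Pi$. Each row of $X$, written as a column, is then multiplied by $I-\delta P'\Sigma_k$, where $P'=P$ or $P'=s^{-1}R^\top R$. In both cases $P'\preceq P$. If $X\in\mathcal E$, the row lies in the range of the corresponding $P'$.

Write $P'=BB^\top$, where $B$ has full column rank. Then
$$(I-\delta P'\Sigma_k)B=B(I-\delta B^\top\Sigma_kB).$$
We have $\|P^{-1/2}B\|\le1$, $B^\top\Sigma B\succ0$ and $\delta<\delta_p(P)$. So Lemma 2(b) and (c) give $\mu_p(\delta B^\top\Sigma_0B)<1$. By Lemma 2(a), there is an $\ell$ such that
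$$\|\mathcal T(\theta_s,\Sigma_{\ell-1})\cdots\mathcal T(\theta_s,\Sigma_0)X\|_{L^p}\le\tfrac14\|X\|_F\qquad\text{for all }X\in\mathcal E.\tag{14}$$

*Step 2: the actual error is close to $\mathcal E$.* The matrix $W_{>1}$ always has rank at most $d$, and it has rank $d$ at $\theta_s$. So the orthogonal projection $\Pi_\theta$ onto its range tends to $\Pi$ as $\theta\to\theta_s$. The columns of $E(I-Q)=W_{>1}W_1(I-Q)$ lie in that range. Therefore
$$(I-\Pi)E(I-Q)=(\Pi_\theta-\Pi)E(I-Q).$$
The left side is the component of $E$ orthogonal to $\mathcal E$. Its Frobenius norm is thus at most $\|\Pi_\theta-\Pi\|\,\|E\|_F$.

*Step 3: the nonlinear error contracts.* Starting from $\theta[0]=\theta$ and iterating (13) gives $E[\ell]=\Psi(\theta)E[0]$, where the operator $\Psi(\theta)$ is polynomial in $\theta,\Sigma_0,\dots,\Sigma_{\ell-1}$. All moments are finite, so $\Psi(\theta)\to\Psi(\theta_s)$ in $L^p$ as $\theta\to\theta_s$. The operator $\Psi(\theta_s)$ is the product in (14). Together with Step 2, this gives $\|E[\ell]\|_{L^p}\le(\frac14+o(1))\|E[0]\|_F$.

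Each of the first $\ell$ increments of $\theta$ is also a linear function of $E[0]$ with such polynomial coefficients. Hence there are $r_0,c>0$ such that $\|\theta[0]-\theta_s\|\le r_0$ implies
$$\|E[\ell]\|_{L^p}\le\tfrac12\|E[0]\|_F,\qquad\Big\|\sum_{k<\ell}\|\theta[k+1]-\theta[k]\|\Big\|_{L^p}\le c\,\|E[0]\|_F.\tag{15}$$

*Step 4: the path is short.* It suffices to treat $r\le r_0$ and $\varepsilon=\|\theta[0]-\theta_s\|\le r/2$. Let $I_j$ be the indicator of the event that $\|\theta[i\ell]-\theta_s\|\le r$ for all $i\le j$. Let $Y_j$ be the length of the path between times $j\ell$ and $(j+1)\ell$. By (15) and the Markov property,
$$\|I_jE[j\ell]\|_{L^p}\le2^{-j}\|E[0]\|_F,\qquad\|I_jY_j\|_{L^p}\le c\,2^{-j}\|E[0]\|_F.$$
Thus $Z=\sum_{j\ge0}(3/2)^jI_jY_j$ satisfies $\|Z\|_{L^p}\le4c\|E[0]\|_F=O(\varepsilon)$. Markov's inequality gives $\mathbb P(Z>r/2)=O(\varepsilon^p)$.

On the event $Z\le r/2$, induction on $j$ shows that every $I_j$ equals 1 and that the whole path stays within distance $r$ of $\theta_s$. On the same event $Y_j\le(2/3)^jr/2$, so the iterates converge at a linear rate. Finally, $I_jE[j\ell]\to0$ almost surely, because its $L^p$ norms are summable. So the limit is a global minimum. $\blacksquare$

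**Proof of Corollary 2.** Write $P=P_s(R)$.

(a) For $\Sigma_0=\Sigma$, definition (4) gives $\delta_p(P)=2/\lambda_{\max}(P\Sigma)$.

(b) The only nonzero eigenvalue of $P^{1/2}xx^\top P^{1/2}$ is $x^\top Px$. It is constant and therefore equals $\operatorname{tr}(P\Sigma)$. For $\delta\le2/\operatorname{tr}(P\Sigma)$, the random matrix in (4) has norm at most 1 almost surely. Conversely, $\delta_p(P)\le\delta_2(P)\le2/\operatorname{tr}(P\Sigma)$ by Lemma 2(b) and (12). Now apply (6).

(c) Work in an eigenbasis of $P^{1/2}\Sigma P^{1/2}$, and let $\Phi_k$ be a product of $k$ independent copies of $I-\delta P^{1/2}\Sigma_0P^{1/2}$. The Gaussian fourth-moment formula shows that $\mathbb E\Phi_k\Phi_k^\top$ is diagonal, with diagonal $A^k\mathbf 1$, where
$$A=\operatorname{diag}\Big((1-\delta\lambda_i)^2+\frac{\delta^2\lambda_i^2}{b}\Big)+\frac{\delta^2}{b}\lambda\lambda^\top.$$
By Lemma 2(a), $\delta\le\delta_2(P)$ if and only if $\mathbf 1^\top A^k\mathbf 1$ is bounded. Since $A$ is positive semidefinite with nonnegative entries, this is equivalent to $A\preceq I$. By a Schur complement, that holds exactly when all denominators in (8) are positive and the sum is at most 1. So $\delta_2(P)$ is the smallest positive root of (8).

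At this root, $\delta\sum_i\lambda_i\le2b$ and $(b+1)\delta\lambda_1\le2b$. Replacing every denominator by the smallest one gives $\delta\sum_i\lambda_i\ge2b-(b+1)\delta\lambda_1$. Therefore
$$2b\le\delta_2(P)\Big(\sum_i\lambda_i+(b+1)\lambda_1\Big)\le4b.$$
For $b=1$, the bracket is at most $3\operatorname{tr}(P\Sigma)$, and the stated bounds follow from (6) and (12). For $\Sigma=I$, the bracket equals
$$s^{L-1}(n+b+1)+\frac{L-1}{s}\big(\|R\|_F^2+(b+1)\|R\|^2\big),$$
whose minimum over $s$ is $2b/\bar\delta$. $\blacksquare$

## C Proof of Theorem 3

We use the inequality of Carbery and Wright (2001, Theorem 8). If $F$ is a nonzero real polynomial of degree at most $q$ in a nondegenerate Gaussian vector of any dimension, then
$$\mathbb P\big(|F|\le t\|F\|_{L^2}\big)\le c\,q\,t^{1/q}\qquad\text{for all }t>0,\tag{16}$$
where $c$ is an absolute constant. Together with Chebyshev's inequality, this gives exponential tails for $\log(|F|/\|F\|_{L^2})$. Hence there is a constant $c_q$, depending only on $q$, such that
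$$\mathbb E\log^2\big(|F|/\|F\|_{L^2}\big)\le c_q^2,\qquad\mathbb E\log|F|\ge\log|\mathbb EF|-c_q.\tag{17}$$

**Lemma 4.** *There is an absolute constant $\kappa$ with the following property. If $z$ is a centered nondegenerate Gaussian vector with $\mathbb E\|z\|^2\ge\kappa$, then $\mathbb E\log\|(I-zz^\top)v\|^2>0$ for every unit vector $v$.*

*Proof.* Put $\xi=v^\top z$ and $\sigma^2=\mathbb E\xi^2>0$. Then
$$Y:=\|(I-zz^\top)v\|^2=1+\xi^2(\|z\|^2-2)\ge(1-\xi^2)^2.$$
Fix $\sigma_0>1$ with $\log(\sigma_0^2-1)>c_2$. If $\sigma\ge\sigma_0$, the claim follows from (17) applied to $1-\xi^2$.

Suppose that $\sigma<\sigma_0$. Outside the event $\Omega=\{\|z\|^2<3\}$, we have $Y\ge1+\xi^2$. With $h(t)=\log(1+t^2)+2\big|\log|1-t^2|\big|$, the Cauchy–Schwarz inequality gives
$$\mathbb E\log Y\ge\mathbb E\log(1+\xi^2)-\mathbb P(\Omega)^{1/2}\,\big(\mathbb Eh(\xi)^2\big)^{1/2}.$$
We bound the three quantities on the right, with absolute constants.

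- By concavity, $\mathbb E\log(1+\xi^2)\ge(\sigma/\sigma_0)^2\,\mathbb E\log(1+\sigma_0^2\xi^2/\sigma^2)=c'\sigma^2$, where $c'>0$.
- Outside the set $1/2\le|t|\le2$, we have $h(t)=O(t^2)$. On that set, $h^2$ is integrable and the density of $\xi$ is at most $\sigma^{-1}e^{-1/(8\sigma^2)}=O(\sigma^4)$. So $\mathbb Eh(\xi)^2=O(\sigma^4)$.
- By (16) applied to $\|z\|^2$, we have $\mathbb P(\Omega)=O(\kappa^{-1/2})$.

Thus $\mathbb E\log Y\ge(c'-O(\kappa^{-1/4}))\sigma^2$, which is positive when $\kappa$ is large enough. $\square$

**Proof of Theorem 3.** Take $\kappa_m=\max\{\kappa,\ 1+e^{1+c_{2m}}\}$. Fix a global minimum $\hat\theta$, and let $K$, $P$, $C$, $J$ and $H_k$ be as in the proof of Theorem 1. By Lemma 1 and (6),
$$\delta\operatorname{tr}(K\Sigma)\ge\delta\operatorname{tr}(P\Sigma)\ge\delta\Lambda(R)>\kappa_m.$$

(i) Put $\tilde T_k=(I-\delta H_k)\oplus I_n$. Let $V$ be the isometry in (9), and let $\omega$ be the exterior product of its $n$ columns, which is a unit vector. By (11),
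$$\langle\omega,(\wedge^n\tilde T_k)\,\omega\rangle=\det(V^\top\tilde T_kV)=1-\delta\,x_k^\top Px_k.$$
Hence the symmetric matrix $\mathbb E\wedge^n\tilde T_0$ has a unit eigenvector $\phi$ whose eigenvalue $\nu$ satisfies $|\nu|\ge\kappa_m-1\ge e^{1+c_{2m}}$.

At a global minimum, $\langle\Delta,H_k\Delta\rangle=\|(J\Delta)x_k\|^2$. So $H_k$ has rank at most $m$, and its entries are quadratic in $x_k$. Expand any minor of $\tilde T_k$ by multilinearity in the columns. Terms with more than $m$ columns from $H_k$ vanish, so every entry of $\wedge^n\tilde T_k$ has degree at most $2m$ in $x_k$.

Put $X_k=\langle\phi,\wedge^n(\tilde T_{k-1}\cdots\tilde T_0)\,\phi\rangle$, so that $X_0=1$. Given $x_0,\dots,x_{k-1}$, the variable $X_{k+1}$ is a polynomial of degree at most $2m$ in $x_k$, with mean $\nu X_k$. By (17) and induction,
$$\mathbb E\log|X_k|\ge k(\log|\nu|-c_{2m})\ge k.$$

Let $\Phi_k$ be as in Lemma 3. It fixes the nonzero vector $(\hat W_1,-\hat W_2,0,\dots,0)\in\ker J$, so $\|\Phi_k\|\ge1$ and $|X_k|\le\|\Phi_k\|^n$. Therefore $\mathbb E\log\|\Phi_k\|\ge k/n$, and the top Lyapunov exponent is at least $1/n$. By Jensen's inequality, $\mathbb E\|\Phi_k\|^p\ge e^{pk/n}$ for every $p>0$. Lemma 3 completes the proof of (i).

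(ii) For $m=1$, the vectors constructed in Lemma 1 satisfy $\|y_j\|^{-2}=\|\hat W_{>j}\|^2$. Put $w[k]=K^{-1/2}E[k]^\top$. Then (13) takes the form $w[k+1]=N(\theta[k],x_k)\,w[k]$, where $N$ is a polynomial matrix with
$$N(\theta,0)=I,\qquad N(\hat\theta,x)=I-zz^\top,\qquad z=\sqrt\delta\,K^{1/2}x.$$
For a unit vector $v$, the function $F_{\theta,v}(x)=\|N(\theta,x)v\|^2$ is a nonzero polynomial of bounded degree. In particular, $E[0]\ne0$ implies that almost surely $E[k]\ne0$ for all $k$.

By (17), $\log F_{\theta,v}$ is bounded in $L^2$, locally uniformly in $(\theta,v)$. If $(\theta_i,v_i)\to(\theta,v)$, then $\log F_{\theta_i,v_i}\to\log F_{\theta,v}$ almost everywhere. By uniform integrability, $\mathbb E\log F_{\theta,v}$ is continuous in $(\theta,v)$. By Lemma 4, it is positive at $\theta=\hat\theta$. Compactness of the unit sphere now gives an open ball $\mathcal U$ around $\hat\theta$ and constants $\gamma,\Gamma>0$ such that
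$$\mathbb E\log F_{\theta,v}\ge\gamma,\qquad\mathbb E\log^2F_{\theta,v}\le\Gamma\qquad\text{for all }\theta\in\mathcal U,\ \|v\|=1.$$

Consider the variables
$$Z_k=\mathbf 1\{\theta[k]\in\mathcal U\}\,\log\frac{\|w[k+1]\|^2}{\|w[k]\|^2}.$$
Given the past, $Z_k$ has mean at least $\gamma\mathbf 1\{\theta[k]\in\mathcal U\}$ and second moment at most $\Gamma$. By the strong law for martingale differences with bounded second moments, $\|w[k]\|\to\infty$ almost surely on the event that $\theta[k]\in\mathcal U$ for all large $k$. But $w$ is bounded on $\mathcal U$, so this event has probability zero.

Countably many such balls cover the set of global minima. A trajectory that converges to a global minimum eventually stays in one of them, which proves (ii). $\blacksquare$

## References

- P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probability Theory and Related Fields*, Vol. 80, pp. 169–215, 1988.
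- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, Vol. 8, pp. 233–248, 2001.
- D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *arXiv*:2407.20209, 2025.
- A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. In *Artificial Intelligence and Statistics*, 2015.
- Y. Fang, V. D. Calhoun, and Y. Bi. Minimal sharpness of linear networks. *arXiv*:2612.07630, 2026.
- D.-J. Feng and P. Shmerkin. Non-conformal repellers and the continuity of pressure for matrix cocycles. *Geometric and Functional Analysis*, Vol. 24, pp. 1101–1128, 2014.
- A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, Vol. 33, pp. 222–230, 1985.
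- A. Kamber and R. Parhi. Sharpness of minima in deep matrix factorization. *arXiv*:2509.25783, 2026.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. In *Advances in Neural Information Processing Systems*, 2021.
- P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. In *Advances in Neural Information Processing Systems*, 2024.
- R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. In *International Conference on Machine Learning*, 2020.
- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. In *Conference on Learning Theory*, 2024.
- K. Nar and S. S. Sastry. Step size matters in deep learning. *arXiv*:1805.08890, 2018.
- J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. *arXiv*:2609.02728, 2026.
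- L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. In *Advances in Neural Information Processing Systems*, 2018.
- L. Wu and W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. In *International Conference on Machine Learning*, 2023.
- Y. Xu, P. Beneventano, I. Chuang, and L. Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. *arXiv*:2602.05065, 2026.
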